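# Convergence to Equilibrium of the N-Particle Andersen Thermostat with Rare Collisions: Optimal Rate and a Logarithmic Delay

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the Andersen dynamics of $N$ particles on the $d$-dimensional torus with collision frequency $0<\nu\le1$. E and Li proved convergence in total variation, uniformly in the initial state, at a rate of order $\nu^{2N}$. Li obtained the optimal order $\nu$ when $d=N=1$. For all $d$, all $N$ and every $C^3$ potential, we prove the uniform error bound

$$2\exp\Big(-\kappa\nu\Big(t-\frac{4N}{\nu}\log\frac1\nu\Big)\Big),$$

where $\kappa>0$ depends only on $d$, $N$ and a bound on the $C^3$ norm. For one particle in a smooth potential, in any dimension, the delay can be dropped, with $\kappa$ depending on the potential. When $d(N-1)\ge68$, it cannot be dropped uniformly over a ball in $C^3$. The worst mixing time over such a ball is $\frac N\nu\log\frac1\nu$, up to absolute constants, as $\nu\to0$. The potentials in this lower bound depend on $\nu$.

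## 1 Introduction

The Andersen thermostat [1] samples the canonical ensemble by interrupting Newton's equations with random collisions. Take $N$ particles on the $d$-dimensional unit torus, with unit mass and temperature and with potential energy $\Phi(q_1,\dots,q_N)$. The system follows

$$\dot q_i=v_i,\qquad \dot v_i=-\nabla_{q_i}\Phi,\tag{1.1}$$

except at the times of a Poisson process of rate $\nu$, when one uniformly chosen particle receives a new Maxwellian velocity. The Gibbs measure

$$\pi(dq\,dv)=Z^{-1}e^{-\Phi(q)-|v|^2/2}\,dq\,dv$$

is invariant. A small $\nu$ disturbs the mechanical motion least, so one wants to know how much convergence slows down as $\nu\to0$.

Let $P_x^t$ be the law at time $t$ of the process started at $x$. E and Li [9] used a short-time Doeblin condition to bound $\sup_x\|P_x^t-\pi\|_{TV}$ by $C\exp(-c\nu^{2N}t)$ for small $\nu$. Li [17] asked whether the power $2N$ is sharp. For $d=N=1$, smooth $\Phi$ and small $\nu$, he proved

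$$\|P_x^t-\pi\|_{TV}\le C\exp(-\kappa\nu t),\tag{1.2}$$

with $C$ absolute and $\kappa=\kappa(\Phi)$. He also found the rate $\nu/N$ for constant $\Phi$.

Much has been learned since then. Bou-Rabee and Eberle [5] proved Wasserstein contraction on the torus with optimal dependence on $N$, for weak interactions and sufficiently large $\nu/N$. Quantitative Doeblin and Harris arguments for one-particle relaxation equations appear in [7, 11]. When all velocities are refreshed at once, explicit rates are known in $L^2$ [2, 18] and, under convexity-type assumptions, in relative entropy [19, 20]. These estimates do not apply directly to a point mass. For weakly forced diffusions, optimal small-noise rates in weighted norms follow from hypoelliptic estimates [4, 10], which have no direct counterpart for this jump process. We know of no earlier improvement of the power $2N$ in the uniform bound for general interacting particles.

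We answer Li's question. For all $d,N\ge1$, $\|\Phi\|_{C^3}\le B$ and $0<\nu\le1$, we show (Theorem 3.1) that

$$\|P_x^t-\pi\|_{TV}\le2\exp\big(-\kappa\nu(t-t_\nu)\big),\qquad t_\nu=\frac{4N}{\nu}\log\frac1\nu,\tag{1.3}$$

with $\kappa=\kappa(d,N,B)>0$. The order $\nu$ is optimal for every potential. The bound on the mixing time falls from $O(\nu^{-2N})$ to $O(\nu^{-1}\log\frac1\nu)$.

Two further results concern the delay $t_\nu$.

* For $N=1$ and smooth $\Phi$, no delay is needed: (1.2) holds in every dimension with $C=2$ (Theorem 4.1).
* If $r\ge3$ and $d(N-1)\ge8r+44$, there are smooth potentials $\Phi_\nu$, tending to zero in $C^r$ as $\nu\to0$, whose mixing time is at least $c_r\frac N\nu\log\frac1\nu$ (Theorem 5.1). In these dimensions (1.2) cannot hold with constants that depend only on $d$, $N$ and a bound on $\|\Phi\|_{C^r}$.

We use several ideas from other work. Obtaining densities from a submersion is standard for piecewise deterministic processes; see [3]. Here it must be made quantitative over flights of duration $1/\nu$. Our entropy estimate uses a classical case of the entropy difference lemma of Gao, Junge, LaRacuente and Li [13]. The one-particle result rests on Pöschel's KAM theorem [22]. The lower bound uses stochastic acceleration [14] and Gallavotti's change of variables for the Lorentz gas [12], which Desvillettes and Ricci [8] applied to weak scatterers.

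Section 2 fixes notation and records two elementary lemmas. Section 3 proves (1.3), Section 4 treats one particle, and Section 5 constructs the slowly mixing potentials. Section 6 lists what remains open.

## 2 Continuous Time Andersen Dynamics

Put $n=dN$, $\mathbb D=\mathbb R^n/\mathbb Z^n$ and $\Gamma=\mathbb D\times\mathbb R^n$. Let $\mathcal H^t$ be the flow of (1.1), lifted to $\mathbb R^{2n}$ when convenient. Write $q_t(x)$ for the position component of $\mathcal H^tx$, and $\bar\pi$ for the position marginal of $\pi$. We use $\|\mu\|_{TV}=\sup_S|\mu(S)|$ and $\|\Phi\|_{C^r}=\max_{0\le j\le r}\sup\|D^j\Phi\|$.

**Definition 2.1 (Andersen Process)** Let $\tau_k,i_k,\xi_k$, $k\ge1$, be independent. Here $\tau_k$ is exponential with mean $1/\nu$, $i_k$ is uniform on $\{1,\dots,N\}$, and $\xi_k$ is standard Gaussian in $\mathbb R^d$. Put $T_k=\tau_1+\dots+\tau_k$. The process $X_t$ follows $\mathcal H^t$ between the times $T_k$. At time $T_k$ the velocity of particle $i_k$ is replaced by $\xi_k$.

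We write $\mu P^t$ for the law of $X_t$ when $X_0\sim\mu$. We write $\mathcal H^t\mu$ for the image of $\mu$ under the flow, and $\mathcal A_i\mu$ for its image under a collision of particle $i$. All three operations preserve $\pi$.

In Sections 2 and 3 we assume $0<\nu\le1$ and $\|\Phi\|_{C^3}\le B$. The positive constants $c,C$ depend only on $(d,N,B)$ and may change from line to line.

**Lemma 2.2 (Estimates on the Flow)** *There is $h=h(d,N,B)\in(0,\frac12]$ such that:*

*(a) the first and second derivatives of $\mathcal H^t$ are bounded by $e^{C|t|}$;*

*(b) $\|\partial q_h/\partial v-hI\|\le h/2$ everywhere;*

*(c) under $\pi$, the pair $(q_0,q_h)\in\mathbb D^2$ has a density $p$ with respect to $\bar\pi\otimes\bar\pi$, and $c\le p\le C$.*

*Proof* The vector field has bounded first and second derivatives, so Gronwall's inequality gives (a). The matrix $Y=\partial q_t/\partial v$ solves $\ddot Y=-\nabla^2\Phi(q_t)Y$ with $Y(0)=0$ and $\dot Y(0)=I$. Hence $\|Y(t)-tI\|\le Ct^3$ for $t\le1$, which gives (b).

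By (b), for fixed $q$ the map $v\mapsto q_h$ is a diffeomorphism of $\mathbb R^n$ with Jacobian between $(h/2)^n$ and $(3h/2)^n$. Also $|q_h-q-hv|\le B$. For Gaussian $v$, the density of $q_h$ at $y$ therefore lies between $ce^{-C|y-q|^2}$ and $Ce^{-c|y-q|^2}$. Summing over $y+\mathbb Z^n$ proves (c), since $\bar\pi$ has density between $e^{-2B}$ and $e^{2B}$. ∎

**Lemma 2.3 (Iteration of a Partial Density Bound)** *Let $t_0>0$ and $0<\alpha<1$. Suppose a nonnegative kernel $Q$ satisfies, for all $x$,*

$$Q(x,\cdot)\le P_x^{t_0},\qquad Q(x,\Gamma)\ge\alpha,\qquad Q(x,\cdot)\le A\pi .$$

*Then for all $x$ and $s\ge0$ there are probability measures $\mu,\mu'$ with*

$$P_x^s=(1-\epsilon)\mu+\epsilon\mu',\qquad \epsilon=(1-\alpha)^{\lfloor s/t_0\rfloor},\qquad \mu\le(A/\alpha)\pi .$$

*Proof* Rescale $Q(x,\cdot)$ to have mass exactly $\alpha$, and write $P^{t_0}=Q+Q'$. With $j=\lfloor s/t_0\rfloor$,

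$$P^s=(Q')^jP^{s-jt_0}+\sum_{l<j}(Q')^lQP^{s-(l+1)t_0}.$$

The $l$-th summand has mass $\alpha(1-\alpha)^l$ and is bounded by $(1-\alpha)^lA\pi$. Take $\mu$ to be the normalized sum, or $\mu=\pi$ if $j=0$. ∎

## 3 Proof of Exponential Convergence to Equilibrium: N-particle Case

**Theorem 3.1 (Main Theorem)** *For all $d,N\ge1$ and $B>0$ there is $\kappa=\kappa(d,N,B)>0$ with the following property. If $\|\Phi\|_{C^3}\le B$ and $0<\nu\le1$, then for all $x\in\Gamma$ and $t\ge0$,*

$$e^{-\nu t}\le\|P_x^t-\pi\|_{TV}\le2\exp\big(-\kappa\nu(t-t_\nu)\big),\qquad t_\nu=\frac{4N}\nu\log\frac1\nu .$$

We first describe the strategy. On the time scale $1/\nu$, two collisions rarely fall within time $O(1)$ of each other, so we must work with long flights. Li controlled these by one-dimensional integrability. We allow each flight to distort phase space by a factor $e^{C/\nu}$, and ask only that each collision add one new direction of randomness. This happens with probability bounded below.

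The result is a component of $P_x^t$ with density at most $e^{C/\nu^2}$. Its entropy is only $C/\nu^2$. Large entropy decays at a rate close to $\nu/(2N)$ for every potential, so it is reduced to $O(1)$ by time $t_\nu$.

Let $V_i\subset\mathbb R^{2n}$ be the space of variations of $v_i$, and let $\Pi_i$ be the orthogonal projection onto $V_i$. Call a subspace $\mathcal R\subset\mathbb R^{2n}$ *$i$-transversal* if some unit vector of $V_i$ has distance at least $c_0$ from $\mathcal R$.

**Lemma 3.2 (Transversality)** *If $c_0=c_0(d,N,B)\in(0,1]$ is small enough, then for every $x$ and every proper subspace $\mathcal R$, one of $\mathcal R$ and $D\mathcal H^h(x)\mathcal R$ is $i$-transversal for some $i$.*

*Proof* Put $G=D\mathcal H^h(x)$. Choose a unit vector $\eta=(\eta_q,\eta_v)$ orthogonal to $G\mathcal R$. Then $G^T\eta$ is orthogonal to $\mathcal R$. If the conclusion fails, testing against the velocity coordinate vectors gives $|\eta_v|\le Cc_0$ and $|(G^T\eta)_v|\le Cc_0$. But

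$$(G^T\eta)_v=(\partial q_h/\partial v)^T\eta_q+(\partial v_h/\partial v)^T\eta_v .$$

Lemma 2.2 now gives $\frac h2|\eta_q|\le Cc_0$. For small $c_0$ this contradicts $|\eta|=1$. ∎

**Lemma 3.3 (Smoothing of a Point Mass)** *Let $K=2n+N$ and $t_0=2K/\nu$. There is a nonnegative kernel $Q$ such that, for all $x$,*

$$Q(x,\cdot)\le P_x^{t_0},\qquad Q(x,\Gamma)\ge c,\qquad Q(x,\cdot)\le e^{C/\nu^2}\pi .$$

*Proof* For given $x$ and $(\tau_j,i_j)$, let $F_k(\xi_1,\dots,\xi_k)\in\mathbb R^{2n}$ be the lifted state just after the $k$-th collision, with $F_0=x$. Identify the space of $\xi_k$ with $V_{i_k}$. With $J=D\mathcal H^{\tau_k}(F_{k-1})$,

$$DF_k(\zeta',\zeta)=(I-\Pi_{i_k})J\,DF_{k-1}\zeta'+\zeta,\qquad\zeta\in V_{i_k}.\tag{3.1}$$

Let $\sigma_k$ denote the $k$-th largest singular value. A linear map has $\sigma_k\ge1/\Lambda$ exactly when there is a $k$-dimensional subspace of the target in which every vector $w$ has a preimage of norm at most $\Lambda|w|$.

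*Step 1: gaining rank.* Put $L=e^{C_0/\nu}$ with $C_0$ large. For $1\le k\le2n$, let $G_k$ be the event that $\tau_j\le2/\nu$ and $|\xi_j|\le1$ for all $j\le k$, and that $\sigma_k(DF_k)\ge L^{-k}$. Let $G_0$ be the sure event. We claim that $\mathbb P(G_k)\ge c\,\mathbb P(G_{k-1})$.

Fix the first $k-1$ collisions in $G_{k-1}$. Let $\mathcal R$ be a $(k-1)$-dimensional subspace witnessing the singular value bound, with $\mathcal R=\{0\}$ if $k=1$. Consider the set of $\tau\in[0,2/\nu]$ for which $D\mathcal H^\tau(F_{k-1})\mathcal R$ is $i$-transversal for some $i$. By Lemma 3.2 it contains $\tau$ or $\tau+h$ for every $\tau\le1/\nu$, so its measure is at least $1/(2\nu)$. Thus, with probability at least $e^{-2}/(2N)$, we have $\tau_k\le2/\nu$ and $J\mathcal R$ is $i_k$-transversal. Independently, $|\xi_k|\le1$ with probability at least $c$.

In this case let $e\in V_{i_k}$ be a unit vector at distance at least $c_0$ from $J\mathcal R$. If $w=w'+ae$ with $w'\in J\mathcal R$, then $|a|\le|w|/c_0$ and $|w'|\le2|w|/c_0$. Choose $\zeta'$ with

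$$J\,DF_{k-1}\zeta'=w',\qquad|\zeta'|\le L^{k-1}\|J^{-1}\|\,|w'|,$$

and put $\zeta=\Pi_{i_k}w$. Since $(I-\Pi_{i_k})e=0$, formula (3.1) gives $DF_k(\zeta',\zeta)=w$. As $\|J^{-1}\|\le e^{C/\nu}$, we have $|(\zeta',\zeta)|\le L^k|w|$ for large $C_0$. The space $J\mathcal R+\mathbb Re$ has dimension $k$, so $G_k$ holds. This proves the claim.

*Step 2: bounding the velocities.* Let $G$ be the event on which:

* $G_{2n}$ holds;
* the next $N$ collisions have labels $1,\dots,N$, waiting times at most $2/\nu$, and $|\xi_j|\le1$;
* $T_{K+1}>t_0$.

Then $\mathbb P(G)\ge c$. Define $Q(x,\cdot)=\mathbb P_x(X_{t_0}\in\cdot\,,\,G)$. On $G$, every particle has speed at most $1+Bt_0\le C/\nu$ at time $t_0$. The computation of Step 1, with $\mathcal R=\mathbb R^{2n}$ and $a=0$, gives $\sigma_{2n}(DF_K)\ge L^{-K}$ on $G$.

*Step 3: bounding the density.* Condition on all times and labels, and put $F=\mathcal H^{t_0-T_K}\circ F_K$. The vector $\xi=(\xi_1,\dots,\xi_K)$ has density at most one, and $G$ corresponds to a set $\Xi\subset[-1,1]^{dK}$. Suppose $\Xi$ is nonempty. By Lemma 2.2(a) and the chain rule, there is $\Lambda=e^{C/\nu}$ such that

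$$\|DF\|,\|D^2F\|\le\Lambda\ \text{ everywhere},\qquad\sigma_{2n}(DF)\ge1/\Lambda\ \text{ on }\Xi .$$

Cover $\Xi$ by at most $(C\Lambda^2)^{dK}$ balls of radius $\Lambda^{-2}/4$ with centers in $\Xi$. In the ball centered at $\xi^*$ we have $\|DF-DF(\xi^*)\|\le1/(4\Lambda)$. On each slice of this ball parallel to $(\ker DF(\xi^*))^\perp$, it follows that

$$|F(\xi)-F(\xi')|\ge|\xi-\xi'|/(2\Lambda).$$

The image of the ball has diameter at most $\frac12$, so it projects injectively to $\Gamma$. Hence the part of a slice mapped into a Borel set $S\subset\Gamma$ has $2n$-dimensional measure at most $(2\Lambda)^{2n}|S|$.

Integrate over slices, sum over balls, and average over times and labels. This gives $Q(x,S)\le e^{C/\nu}|S|$. Finally, $Q(x,\cdot)$ is carried by $\{|v|\le C/\nu\}$, where $\pi$ has density at least $e^{-C/\nu^2}$. ∎

We turn to entropy. For the rest of this section, $\mu=f\pi$ is a probability measure with $f$ bounded. Put

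$$H(f|f')=\int f\log(f/f')\,d\pi,\qquad\operatorname{Ent}(\mu)=H(f|1),$$

$$\mathcal I(\mu)=\operatorname{Ent}(\mu)-\operatorname{Ent}(\mathcal A_1\cdots\mathcal A_N\mu),\qquad\mathcal D(\mu)=\mathcal I(\mu)+\mathcal I(\mathcal H^h\mu).$$

For a product probability measure, the entropy of a function is at most the sum of its averaged one-variable entropies [16, Proposition 5.6]. Applied at each fixed $q$, this reads

$$\mathcal I(\mu)\le\sum_{i=1}^N\big[\operatorname{Ent}(\mu)-\operatorname{Ent}(\mathcal A_i\mu)\big].\tag{3.2}$$

**Lemma 3.4 (Two-time Entropy Inequality)** *There is $C_1=C_1(d,N,B)$ such that*

$$\operatorname{Ent}(\mu)\le\mathcal D(\mu)+C_1\min\{1,\mathcal D(\mu)\}.$$

*Proof* Let $\mathsf E_0$ and $\mathsf E_1$ be the conditional expectations under $\pi$ given $q_0$ and $q_h$, respectively. Then $\mathcal D:=\mathcal D(\mu)=H(f|\mathsf E_0f)+H(f|\mathsf E_1f)$. Put $u=\mathsf E_0\mathsf E_1f$. As in [13, Lemma 2.1], the data processing inequality gives

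$$H(f|\mathsf E_1f)\ge H(\mathsf E_0f|u)=\int f\log(\mathsf E_0f/u)\,d\pi .$$

Therefore $\mathcal D\ge H(f|u)$.

We have $u(x)=\int p(q_0(x),q_h(y))f(y)\,\pi(dy)$. The kernel $p$ integrates to one in each variable and lies in $[c,C]$. So, with norms taken under $\pi$,

$$\|u-1\|_1\le(1-c)\|f-1\|_1,\qquad\|u-1\|_\infty\le C\|f-1\|_1 .$$

Pinsker's inequality now gives $c\|f-1\|_1\le\|f-u\|_1\le\sqrt{2\mathcal D}$. Since $\log u\le u-1$ and $\int u\,d\pi=1$,

$$\operatorname{Ent}(\mu)=H(f|u)+\int f\log u\,d\pi\le\mathcal D+\int(f-1)(u-1)\,d\pi\le\mathcal D+C\|f-1\|_1^2 .$$

The lemma follows because $\|f-1\|_1^2\le\min\{4,2\mathcal D/c^2\}$. ∎

The coefficient one in front of $\mathcal D$ is what makes $t_\nu$ independent of the potential.

**Corollary 3.5 (Decay of Entropy)** *For all $t\ge0$,*

$$\operatorname{Ent}(\mu P^t)\le Ce^{-c\nu t}\operatorname{Ent}(\mu),\qquad\operatorname{Ent}(\mu P^{t_\nu})\le C\big(1+\nu^2\operatorname{Ent}(\mu)\big).$$

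*Proof* Condition on the collision times and labels in $[0,2h]$. Each resulting kernel preserves $\pi$, so it does not increase entropy. A single collision, of particle $i$ at time $s$, has weight $\frac\nu Ne^{-2\nu h}ds$ and produces entropy $\operatorname{Ent}(\mathcal A_i\mathcal H^s\mu)$. By convexity and (3.2),

$$\operatorname{Ent}(\mu)-\operatorname{Ent}(\mu P^{2h})\ge\frac\nu Ne^{-2\nu h}\int_0^{2h}\mathcal I(\mathcal H^s\mu)\,ds=\frac\nu Ne^{-2\nu h}\int_0^h\mathcal D(\mathcal H^s\mu)\,ds .$$

Put $\gamma=\frac{\nu h}Ne^{-2\nu h}$. The flow preserves entropy, so by Lemma 3.4 the right side is at least

$$\gamma\max\Big\{\frac{\operatorname{Ent}(\mu)}{1+C_1},\ \operatorname{Ent}(\mu)-C_1\Big\}.$$

Iterating the first bound proves the first assertion. Iterating the second gives $\operatorname{Ent}(\mu P^{2hj})\le C_1+e^{-\gamma j}\operatorname{Ent}(\mu)$. For $j=\lfloor t_\nu/(2h)\rfloor$,

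$$\gamma j\ge2e^{-\nu}\log\tfrac1\nu-1\ge2\log\tfrac1\nu-2,$$

which proves the second assertion. ∎

*Proof of Theorem 3.1* With probability $e^{-\nu t}$ there is no collision by time $t$. So $P_x^t$ has an atom of at least that mass, which gives the lower bound.

The upper bound is trivial for $t\le t_\nu$. Otherwise write $t=t_\nu+2s$. By Lemmas 3.3 and 2.3,

$$P_x^s=(1-\epsilon)\mu+\epsilon\mu',\qquad\epsilon\le Ce^{-c\nu s},\qquad\operatorname{Ent}(\mu)\le C/\nu^2,$$

where $\mu$ has bounded density. Corollary 3.5 gives $\operatorname{Ent}(\mu P^{t_\nu+s})\le Ce^{-c\nu s}$. By Pinsker's inequality,

$$\|P_x^t-\pi\|_{TV}\le Ce^{-c\nu(t-t_\nu)} .$$

We may assume $C\ge2$. The left side is at most one, so it does not decrease when raised to the power $\log2/\log C$. Doing so replaces $C$ by $2$. ∎

## 4 One-particle Case: A Better Bound

**Theorem 4.1** *Let $N=1$, $d\ge1$ and $\Phi\in C^\infty(\mathbb D)$. There is $\kappa=\kappa(d,\Phi)>0$ such that, for all $0<\nu\le1$, $x\in\Gamma$ and $t\ge0$,*

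$$\|P_x^t-\pi\|_{TV}\le2e^{-\kappa\nu t}.$$

This contains the main theorem of [17]. With one particle, a single collision can put the system on an invariant torus of high energy, and these tori replace one-dimensional integrability. In this section constants may depend on $\Phi$.

We use Pöschel's theorem [22] in the following form. The same formulation, for analytic perturbations, is Theorem 2 of [6].

**Theorem 4.2 (Pöschel)** *Let $\Phi\in C^\infty(\mathbb D)$. There are an open ball $U\subset\mathbb R^d$ and a compact set $\Omega\subset U$ of positive measure with the following property. For every $\eta>0$ and all sufficiently small $\varepsilon>0$, there is a $C^1$ map $\Psi=(\Psi_1,\Psi_2):\mathbb D\times U\to\Gamma$, within $\eta$ of the identity in $C^1$, such that $t\mapsto\Psi(\theta+t\omega,\omega)$ is a trajectory of $|v|^2/2+\varepsilon\Phi(q)$ for all $\theta\in\mathbb D$ and $\omega\in\Omega$.*

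**Lemma 4.3 (Spreading along Invariant Tori)** *For each $q\in\mathbb D$ there is a set $\Omega_q\subset\mathbb R^d$, depending measurably on $q$, such that a standard Gaussian $\xi$ satisfies $\mathbb P(\xi\in\Omega_q)\ge c$ and*

$$\mathbb P\big(q_\tau(q,\xi)\in S,\ \xi\in\Omega_q\big)\le C|S|$$

*for all $\tau\ge1$ and all Borel sets $S\subset\mathbb D$.*

*Proof* Take $\eta=1/100$, fix an admissible $\varepsilon\le1$, and put $R=\varepsilon^{-1/2}$. Multiplying velocities by $R$ and speeding up time by $R$ turns trajectories for $\varepsilon\Phi$ into trajectories for $\Phi$.

Work with lifts. Let $\theta(\omega)$ be the unique solution of $\Psi_1(\theta,\omega)=q$, so that $\|D\theta\|\le\eta/(1-\eta)$. Define

$$w(\omega)=R\,\Psi_2(\theta(\omega),\omega),\qquad y(\omega)=\Psi_1\big(\theta(\omega)+R\tau\omega,\omega\big).$$

For $\omega\in\Omega$ we have $q_\tau(q,w(\omega))=y(\omega)$. Since $R\tau\ge1$, the chain rule gives

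$$\|R^{-1}Dw-I\|\le\tfrac12,\qquad\|(R\tau)^{-1}Dy-I\|\le\tfrac12\qquad\text{on }U .$$

Thus $w$ is bi-Lipschitz and bounded, uniformly in $q$. The set $\Omega_q=w(\Omega)$ has Gaussian measure at least $c$, and on $\{\xi\in\Omega_q\}$ the variable $w^{-1}(\xi)$ has density at most $C$.

The map $y$ is injective with Jacobian at least $(R\tau/2)^d$. Its image has diameter at most $CR\tau$, so it covers each point of $\mathbb D$ at most $C(R\tau)^d$ times. The powers of $R\tau$ cancel. ∎

*Proof of Theorem 4.1* Put $t_0=3/\nu$. With probability $e^{-3}$, there is exactly one collision in $[0,1/\nu]$, none in $(1/\nu,2/\nu)$, and exactly one in $[2/\nu,3/\nu]$. Require also that $\xi_1\in\Omega_q$, where $q$ is the position at time $T_1$. Let $Q(x,\cdot)$ be the law of $X_{t_0}$ restricted to this event, so $Q(x,\Gamma)\ge c$.

Condition on $T_1,T_2$. By Lemma 4.3, the restricted law just after the second collision is at most $C\pi$. The flow preserves this bound, so $Q(x,\cdot)\le C\pi$.

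Lemma 2.3 now gives $P_x^{t/2}=(1-\epsilon)\mu+\epsilon\mu'$ with $\epsilon\le Ce^{-c\nu t}$ and $\mu\le C\pi$. The first bound of Corollary 3.5 and Pinsker's inequality give $\|P_x^t-\pi\|_{TV}\le Ce^{-c\nu t}$. We replace $C$ by $2$ as before. ∎

## 5 Proof of Slow Mixing: Necessity of the Delay

**Theorem 5.1** *Let $r\ge3$ be an integer and suppose $d(N-1)\ge8r+44$. There are potentials $\Phi_\nu\in C^\infty(\mathbb D)$ and points $x_\nu\in\Gamma$ such that, as $\nu\to0$, we have $\|\Phi_\nu\|_{C^r}\to0$ and, for the dynamics with potential $\Phi_\nu$,*

$$\|P_{x_\nu}^t-\pi\|_{TV}\to1\qquad\text{at}\quad t=\frac1{9(4r+17)}\,\frac N\nu\log\frac1\nu .$$

Taking $r=3$ and combining this with Theorem 3.1 gives the following.

**Corollary 5.2 (Worst-case Mixing Time)** *Let $d(N-1)\ge68$ and $B>0$. Put*

$$T(\nu)=\sup_{\|\Phi\|_{C^3}\le B}\inf\Big\{t:\sup_x\|P_x^t-\pi\|_{TV}\le\tfrac14\Big\}.$$

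*Then*

$$\frac1{261}\le\liminf_{\nu\to0}\frac{\nu T(\nu)}{N\log(1/\nu)}\le\limsup_{\nu\to0}\frac{\nu T(\nu)}{N\log(1/\nu)}\le4 .$$

The mechanism is as follows. An ideal gas forgets a large initial energy once every particle has collided. We add many weak scatterers in the $n$-dimensional configuration space, which randomize the direction of the full velocity vector between collisions. A collision then removes only a fraction of about $1/N$ of the energy. Cooling from an energy that is a power of $1/\nu$ takes a number of collisions of order $N\log\frac1\nu$.

In this section constants depend only on $(d,N,r)$. "With high probability" means with probability tending to one as $\nu\to0$. Define $\delta$ by $\nu=\delta^{4r+17}$, and put

$$\ell=\delta^{-(2r+10)},\qquad J=\delta^{-(2r+9)},\qquad j_0=\delta^{-(2r+7)},$$

$$M=\lceil\delta^{-1/4}\rceil,\qquad K=\Big\lfloor\frac N4\log\frac1\delta\Big\rfloor .$$

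**The potential.** Fix a nonzero smooth radial function $\psi\ge0$ supported in the open unit ball of $\mathbb R^n$. Let $\mathcal C$ be a Poisson process on $\mathbb D$ with intensity $\rho=(\ell\,\omega_{n-1}\delta^{n-1})^{-1}$, where $\omega_{n-1}$ is the volume of the unit ball of $\mathbb R^{n-1}$. Set

$$\Phi(q)=\delta^{r+1}\sum_{z\in\mathcal C}\psi\Big(\frac{q-z}\delta\Big).$$

A ball of radius $2\delta$ contains more than $n$ points of $\mathcal C$ with probability at most $(C\rho\delta^n)^{n+1}\le C\delta^{n+1}$. Covering $\mathbb D$ by $C\delta^{-n}$ balls of radius $\delta$ shows that

$$\|\Phi\|_{C^r}\le C\delta\quad\text{with high probability.}\tag{5.1}$$

**One scattering.** Call a speed $R$ *admissible* if $\delta^{-1/2}\le R\le2\delta^{-1}$. Suppose the configuration enters an isolated scatterer, a ball of radius $\delta$, with admissible speed $R$, direction $u$ and impact vector $b\in u^\perp$, $|b|<\delta$. After rescaling length by $\delta$ and time by $\delta/R$, the motion has unit initial speed and solves

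$$y''=-\theta\nabla\psi(y),\qquad\theta=\delta^{r+1}R^{-2}\in[\delta^{r+3}/4,\ \delta^{r+2}].$$

The passage lasts less than $\delta$ in the original time. The speed stays above $R/2$ and equals $R$ at the exit. The direction changes by

$$-\theta\int\nabla\psi(b/\delta+su)\,ds+O(\theta^2),$$

and this integral is not identically zero in $b$. For uniform $b$, the outgoing direction is therefore $u'=u\cos\vartheta+w\sin\vartheta$, where $w$ is uniform on the unit sphere of $u^\perp$, independent of $\vartheta$, and

$$0\le\vartheta\le C\theta,\qquad\mathbb P(\vartheta\ge c\theta)\ge c.\tag{5.2}$$

**The Markov model.** Start at $q=0$ with velocity uniform on the sphere of radius $\delta^{-1}$. A straight *flight* with speed $R$ lasts an exponential time of rate $\nu+R/\ell$. With probability $\nu/(\nu+R/\ell)$ it ends in an Andersen collision. Otherwise it ends in a passage through a new isolated scatterer, with uniform impact vector. Earlier scatterers are ignored. The model ends at the $K$-th collision, and is aborted earlier if the speed of a flight is not admissible.

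*Epoch* $k$ consists of the flights between collisions $k$ and $k+1$, where $0\le k<K$. All its flights have the same speed $R$. The number of its scatterings is geometric with mean $Rj_0$. Given that number, the scatterings are independent steps of the form (5.2). Given all velocities and impact vectors, the flight lengths are independent exponentials with means in $[\ell/2,\ell]$.

**Lemma 5.3 (Randomization of the Direction)** *At a fixed admissible speed, the direction after at least $j_0$ scatterings is within $C\delta$ of uniform in total variation, whatever the initial direction.*

*Proof* Condition on the angles. Except with probability $O(\delta)$, at least $cj_0$ of them lie in $[c\theta,C\theta]$. By the Funk–Hecke formula and Laplace's integral [21], a step of angle $\vartheta$ multiplies spherical harmonics of degree $l$ by

$$\lambda_l(\vartheta)=\mathbb E(\cos\vartheta+i\eta\sin\vartheta)^l,$$

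where $\eta$ is one coordinate of a uniform point on $S^{n-2}$. Always $|\lambda_l|\le1$. Since $\mathbb E(1-\eta^2)^{-1}<\infty$, for $\vartheta\in[c\theta,C\theta]$ we have

$$|\lambda_l(\vartheta)|\le\mathbb E\,e^{-l(1-\eta^2)\sin^2\vartheta/2}\le(1+al)^{-1},\qquad a=c\delta^{2r+6}.$$

The squared $L^2$ distance of the conditional density from one is thus at most

$$C\sum_{l\ge1}l^n(1+al)^{-cj_0}\le Ca^{-n-2}(1+a)^{n+2-cj_0}\le C\delta^2,$$

because $aj_0=c/\delta$. ∎

**Lemma 5.4 (Slow Cooling)** *With high probability the following all hold:*

* *the model is not aborted, and $|\xi_k|\le\delta^{-1/2}$ for all $k\le K$;*
* *every epoch has at least $j_0+M$ scatterings;*
* *there are at most $J$ flights, and all have length in $[1,\ell/\delta]$.*

*Proof* An epoch with admissible speed has fewer than $j_0+M$ scatterings with probability $O(\delta^{1/2})$. The expected total number of flights is at most $CKj_0/\delta=CK\delta J$. Among the first $J$ flights, a length outside $[1,\ell/\delta]$ occurs with probability at most $J(2/\ell+e^{-1/\delta})=O(\delta)$. The bound on the $\xi_k$ holds with high probability, and it keeps all speeds below $2/\delta$.

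It remains to bound the speed from below. Let $\beta_k$ be the fraction of the kinetic energy carried by the particles other than $i_k$ just before collision $k$. This collision multiplies the kinetic energy by at least $\beta_k$.

By Lemma 5.3, the law of $\beta_k$ given the earlier epochs is within $C\delta^{1/2}$ of $\mathrm{Beta}(\frac{n-d}2,\frac d2)$. Hence, with high probability and up to any abortion, the $\beta_k$ agree with an i.i.d. sequence of this law. For that law,

$$\mathbb E\log\frac1\beta\le\mathbb E\frac1\beta-1=\frac d{n-d-2}\le\frac3N .$$

Since $3K/N\le\frac34\log\frac1\delta$, the law of large numbers shows that the product of the first $K$ terms is at least $\delta$ with high probability. The squared speed of the flights then stays at least $\delta^{-2}\cdot\delta=\delta^{-1}$. ∎

**Lemma 5.5 (Absence of Recollisions)** *With high probability the following holds for the lifted path of the model. If two points $a,a'$ on flights are separated by a total flight length of at least $\frac12$, then $\operatorname{dist}(a'-a,\mathbb Z^n)>4\delta$.*

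*Proof* It suffices to bound the probability that the conclusion fails while the events of Lemma 5.4 hold. On each flight, mark the points that divide it into $\lceil\ell/\delta^2\rceil$ equal parts. Every point of a flight is then within $\delta$ of a marked point. The number of pairs of marked points is at most

$$C(J\ell\delta^{-2})^2=C\delta^{-(8r+42)}.\tag{5.3}$$

Let $a$ and $a'$ lie on flights $j\le j'$, and let $u_l$ be the direction of flight $l$.

*Case 1: $j'-j>M$.* Put $m=8r+43$, so that $m<n$. Call $m$ consecutive flights a *spreading run* if the matrix of their directions has least singular value at least $c\delta^{r+3}$.

Condition on the past up to the start of flight $l$. With probability at least $c$, the next $m-1$ events are scatterings, each with $\vartheta\ge c\theta$ and with $w$ at distance at least $\frac12$ from the span of the preceding directions in the run. In that case the vectors

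$$u_l,\quad\frac{u_{l+1}-u_l}\theta,\quad\dots,\quad\frac{u_{l+m-1}-u_{l+m-2}}\theta$$

have norms at most $C$, and each has distance at least $c$ from the span of its predecessors. Their matrix has least singular value at least $c$, so the run is spreading. It follows that, except with probability $CJe^{-cM}$, every $M$ consecutive flights among the first $J$ contain a spreading run.

Now condition on all velocities and impact vectors. Fix marked points on flights $j$ and $j'$, and a spreading run strictly between these flights. Condition also on the lengths outside the run. The difference of the marked points is $y+\sum_l\ell_lu_l$, where $y$ is fixed and the $\ell_l$ are the $m$ lengths in the run.

Let $E$ be the span of the run. The set

$$\{z\in E:\operatorname{dist}(y+z,\mathbb Z^n)\le6\delta\}$$

has $m$-dimensional volume at most $C\delta^m$ in every unit ball of $E$. By averaging over unit balls, it has relative volume at most $C\delta^m$ in every convex body of $E$ that contains a unit ball.

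The law of $(\ell_l)$ is dominated by $\sum_{p\in\mathbb N_0^m}e^{-|p|_1}\mathcal U_p$, where $\mathcal U_p$ is uniform on the $p$-th box of the grid whose side lengths are the means. Each box maps onto a parallelepiped of $E$ containing a unit ball, because $\ell\delta^{r+3}\to\infty$. So the difference of the marked points is within $6\delta$ of $\mathbb Z^n$ with probability at most $C\delta^m$. By (5.3), the sum over pairs is $O(\delta)$.

*Case 2: $j'-j\le M$.* For $k\ge1$, let *window* $k$ consist of epoch $k$ and the last $M+1$ flights of epoch $k-1$. Let window $0$ be epoch $0$. Our two flights lie in a common window. There are $K$ windows, so a failure probability of $O(\delta)$ for each is enough.

Fix window $k$. If $k\ge1$, condition on the history up to collision $k-1$, on the number of scatterings in epoch $k-1$, and on $i_k$. That number is at least $j_0+M$. By Lemma 5.3, at a cost of $C\delta$ we may take the first direction of the window to be uniform. For $k=0$ it is already uniform, and we put $i_0=1$.

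Let $W\subset\mathbb R^n$ be the coordinate subspace of the particles other than $i_k$, and let $\Pi$ be the orthogonal projection onto $W$. Then $\dim W=n-d\ge8r+44$. The joint law of the velocities and displacements in the window is invariant under the orthogonal group of $W$. We claim that two properties hold outside an event of probability $O(\delta)$.

(i) *$|\Pi u_l|\ge\delta^{1/2}$ for all flights in the window.*

The direction $u^-$ just before collision $k$ is uniform, so $|\Pi u^-|\ge2\delta^{1/4}$ except with probability $O(\delta)$. By (5.2), this gives (i) for the flights of the window before the collision. The collision preserves $\Pi v$ and at most doubles the speed. So the first direction $u^+$ of epoch $k$ has $|\Pi u^+|\ge\delta^{1/4}$. For $k=0$ this last bound follows directly from uniformity.

Given $u^+$, a later direction in the epoch has the form $u_l=u^+\cos\gamma+w\sin\gamma$. Here $\gamma\in[0,\pi]$, and $w$ is uniform on the unit sphere of $(u^+)^\perp$, independent of $\gamma$. If $|\Pi u_l|<\delta^{1/2}$, then $\sin\gamma\ge\delta^{1/4}/4$. The projection of $w$ onto $W\cap(u^+)^\perp$ then has norm at most $4\delta^{1/4}$, which has probability at most $C\delta^{(n-d-1)/4}$. The sum over $J$ flights is $O(\delta^{7/4})$.

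(ii) *For marked points $a_1,a_2$ in the window, $Y=\Pi(a_2-a_1)$ is not within $6\delta$ of a nonzero point of $\mathbb Z^n\cap W$.*

Given $|Y|$, the vector $Y$ is uniform on a sphere in $W$. Only radii at least $\frac12$ matter. Each lattice ball of radius $6\delta$ meets this sphere inside a cap of chordal radius $12\delta$, and the concentric caps of chordal radius $\frac14$ are disjoint. The probability for one pair is therefore at most $C\delta^{n-d-1}$. By (5.3), the sum over pairs is $O(\delta)$.

Assume (i) and (ii). The collision does not change the unit vector $\Pi u_l/|\Pi u_l|$, and each scattering changes it by at most $C\delta^{r+3/2}$. So this vector varies by $o(1)$ over $j\le l\le j'$. Each passage moves the position by at most $2\delta$. If $s\ge\frac12$ is the flight length between $a$ and $a'$, then

$$|\Pi(a'-a)|\ge\tfrac12\delta^{1/2}s-2M\delta>4\delta .$$

Thus any $z\in\mathbb Z^n$ with $|a'-a-z|\le4\delta$ has $\Pi z\ne0$. Passing to the nearest marked points contradicts (ii). ∎

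Call a history of the model *good* if it satisfies the conclusions of Lemmas 5.4 and 5.5. In a good history the scatterers are pairwise disjoint in $\mathbb D$, and each meets the flights only at its own entry and exit points. Indeed, Lemma 5.5 excludes flight points separated from the entry point by a flight length of at least $\frac12$. The remaining points lie on the two adjacent flights. They are too close to reach another lift of the ball, and convexity excludes the same lift. A good history is therefore a true trajectory in the potential of its own scatterers.

**Lemma 5.6 (Comparison with the Andersen Process)** *Run the Andersen process in the random potential $\Phi$, from $q=0$ and an independent velocity $v_0$ uniform on the sphere of radius $\delta^{-1}$. With high probability it follows a good history up to time $T_K$.*

*Proof* We follow Gallavotti [12]. Fix $v_0$, the order of scatterings and collisions, and the labels and new velocities $(i_k,\xi_k)$. Let $m'$ be the number of scatterings. The remaining coordinates of a history are the flight durations $s_j$ and the impact vectors $b_j$. If flight $j$ has speed $R_j$, their density in the model is

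$$\nu^K\exp\Big(-\sum_j(\nu+R_j/\ell)s_j\Big)\prod_{j\text{ ending in a scattering}}\rho R_j .\tag{5.4}$$

A history determines the scatterer centers $z_j$ and the collision times $T_k$. On good histories this map is injective, because those data determine the trajectory. It is block triangular in chronological order. Its diagonal blocks give $dz_j=R_j\,ds_j\,db_j$ at a scattering and $dT_k=ds_j$ at a collision.

Let $\mathcal T\subset\mathbb D$ be the $\delta$-neighborhood of the path. The Andersen process follows a given good history if:

* its first $K$ collisions are the prescribed ones;
* $\mathcal C$ contains the $z_j$ and has no other point in $\mathcal T$.

A realization can follow at most one history. By the multivariate Mecke formula [15, Theorem 4.4], these realizations contribute the measure

$$\nu^Ke^{-\nu T_K}\rho^{m'}e^{-\rho|\mathcal T|}\prod dz_j\prod dT_k .\tag{5.5}$$

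The tube consists of cylinders around the flights and at most $CJ$ balls of radius $2\delta$. Hence

$$\rho|\mathcal T|\le\sum_jR_js_j/\ell+CJ\delta/\ell,\qquad T_K\le\sum_js_j+J\delta .$$

After the change of variables, the ratio of (5.5) to (5.4) is at least $\exp(-CJ\delta/\ell-\nu J\delta)$, which tends to one. Integrate over good histories and apply Lemmas 5.4 and 5.5. ∎

*Proof of Theorem 5.1* The time in the theorem is $t=\frac N{9\nu}\log\frac1\delta$. Since $\nu t/K\to\frac49$, we have $T_K>t$ with high probability. By Lemma 5.6 and (5.1), with high probability both

$$\|\Phi\|_{C^r}\le C\delta\qquad\text{and}\qquad|v(t)|\ge\tfrac12\delta^{-1/2}.$$

By Fubini's theorem we can fix a realization of $(\mathcal C,v_0)$ for which the first bound holds and the second has conditional probability $1-o(1)$. This defines $\Phi_\nu$ and $x_\nu=(0,v_0)$. Under $\pi$ the velocity is standard Gaussian, so $\pi(|v|\ge\frac12\delta^{-1/2})\to0$. ∎

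## 6 Concluding Remarks

For every $C^3$ potential, the uniform rate of convergence has order $\nu$ as $\nu\to0$. What can change with the number of particles is the prefactor. Theorem 3.1 gives the prefactor $2\nu^{-4N\kappa}$ in front of $e^{-\kappa\nu t}$. When $d(N-1)\ge68$, Theorem 5.1 shows that any prefactor valid on a whole $C^3$ ball must be at least $(1-o(1))\nu^{-N\kappa/261}$.

The lower bound has limits. Its potentials depend on $\nu$, and they are general functions of all coordinates rather than sums of pair interactions. We have not decided whether the delay is needed for a fixed smooth potential with $N\ge2$. The dimension threshold and the constants in Corollary 5.2 have not been optimized. We have also not tracked the dependence of $\kappa$ on $N$, and the regime $\nu\to\infty$ is not treated.

## References

1. Andersen, H.C.: Molecular dynamics simulations at constant pressure and/or temperature. J. Chem. Phys. 72, 2384–2393 (1980)
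2. Andrieu, C., Durmus, A., Nüsken, N., Roussel, J.: Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. Ann. Appl. Probab. 31, 2478–2517 (2021)
3. Bakhtin, Y., Hurth, T.: Invariant densities for dynamical systems with random switching. Nonlinearity 25, 2937–2952 (2012)
4. Bedrossian, J., Liss, K.: Quantitative spectral gaps and uniform lower bounds in the small noise limit for Markov semigroups generated by hypoelliptic stochastic differential equations. arXiv:2007.13297
5. Bou-Rabee, N., Eberle, A.: Couplings for Andersen dynamics. arXiv:2009.14239
6. Broer, H., Cushman, R., Fassò, F.: Geometry of KAM tori for nearly integrable Hamiltonian systems. arXiv:math/0210043
7. Cañizo, J.A., Cao, C., Evans, J., Yoldaş, H.: Hypocoercivity of linear kinetic equations via Harris's theorem. arXiv:1902.10588
8. Desvillettes, L., Ricci, V.: A rigorous derivation of a linear kinetic equation of Fokker–Planck type in the limit of grazing collisions. J. Stat. Phys. 104, 1173–1189 (2001)
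9. E, W., Li, D.: The Andersen thermostat in molecular dynamics. Comm. Pure Appl. Math. 61, 96–136 (2008)
10. Elesaely, S., Herzog, D.P., Liss, K.L.: Quantitative positivity of transition densities for random perturbations of Hamiltonian systems. arXiv:2509.02448
11. Evans, J., Moyano, I.: Quantitative rates of convergence to equilibrium for the degenerate linear Boltzmann equation on the torus. arXiv:1907.12836
12. Gallavotti, G.: Statistical Mechanics: A Short Treatise, pp. 48–55. Springer, Berlin (1999)
13. Gao, L., Junge, M., LaRacuente, N., Li, H.: Complete order and relative entropy decay rates. arXiv:2209.11684
14. Kesten, H., Papanicolaou, G.C.: A limit theorem for stochastic acceleration. Commun. Math. Phys. 78, 19–63 (1980)
15. Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press, Cambridge (2017)
16. Ledoux, M.: The Concentration of Measure Phenomenon. American Mathematical Society, Providence (2001)
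17. Li, D.: On the rate of convergence to equilibrium of the Andersen thermostat in molecular dynamics. J. Stat. Phys. 129, 265–287 (2007)
18. Lu, J., Wang, L.: On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. Ann. Appl. Probab. 32, 1333–1361 (2022)
19. Mitra, S., Srinivasan, V., Wang, X., Wibisono, A.: Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902
20. Monmarché, P., Wang, L.: On the entropic convergence for piecewise deterministic samplers: speedup and obstruction. arXiv:2606.26086
21. Müller, C.: Spherical Harmonics. Lecture Notes in Mathematics, vol. 17. Springer, Berlin (1966)
22. Pöschel, J.: Integrability of Hamiltonian systems on Cantor sets. Comm. Pure Appl. Math. 35, 653–696 (1982)
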